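# Minimax Sample Sizes for Variable Selection in Model-Based Clustering with Class- and Variable-Specific Missing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures with class-dependent missingness are a tractable model for data that are missing not at random. Ho et al. (2025) gave consistency guarantees for variable selection in this model. We study how far such guarantees can be strengthened when every class has its own unknown observation rate for every variable.

Let the rates range over any interval $[a,b]$ with $a<b$. With at most $K\ge3$ clusters and more than $K$ variables, every procedure needs at least of order $K(b/a)^{K-1}$ observations in the worst case. This holds even for balanced, arbitrarily well separated clusters with a known common covariance.

We then fix $K\ge5$ and a dimension $D\ge2K$, impose compactness and margin conditions, and let the rates range over $[q,1]$. For small $q$ and $\delta$, the minimax sample size at confidence $1-\delta$ has order $q^{-r}\log(1/\delta)$. Variable selection has $r=2K-2$ for a common covariance and $r=2K$ for unrestricted covariances. Finding the number of clusters with unrestricted covariances has $r=4K-5$. Knowing the number of clusters lowers the two selection exponents to about $K$ and $4K/3$. The last exponent is determined only to within one when $K\equiv1\pmod 3$.

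## 1 Introduction

**Variable Selection in Model-based Clustering.** Raftery and Dean [2] treated the choice of clustering variables as a comparison of models. Maugis et al. [3] refined this into the $\mathbb{SRUW}$ model of relevant, redundant and independent variables, and Celeux et al. [4] accelerated the search with a LASSO-type ranking. Ho et al. [1] combine this approach with the class-dependent missingness of Sportisse et al. [5]. They state identifiability, consistency of the Bayesian information criterion (BIC), and consistency of a two-stage procedure. Their finite-sample lemmas concern fully observed mixtures, so the cost of the missing entries is left open.

Two versions of the mechanism appear in [1]. Its Section 3 uses one missing probability per class. Its supplementary Theorem 5, on which the identifiability proof rests, uses a probability $\rho_{kd}$ for each class $k$ and variable $d$, and so does its supplementary discussion of the transcriptome data. This second version, called MNAR$z^j$ in [5], is our subject.

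**Related Works on Missing Data.** Even [6] obtains statistical and computational thresholds for clustering when entries are missing completely at random. Caramanis et al. [7] prove lower bounds exponential in the dimension for Gaussian mean estimation in the contamination model of Ma et al. [8], where a fraction of the masks may depend arbitrarily on the values. Miao et al. [9] study identifiability of normal mixtures under value-dependent missingness. MNAR$z^j$ has much less freedom than an arbitrary masking kernel: given the class, entries go missing independently of each other and of the values. We know of no published minimax bound for it.

**Related Works on Projections and Moments.** Belkin and Sinha [10] reduce the learning of Gaussian mixtures to projections on $2K^2$ coordinates. Tate and Grochow [11] study the reconstruction of sets of strings from their projections. They observe that proper coordinate projections of the unit vectors cannot exclude the origin. Our first example uses that configuration. In a mixture the proportions would ordinarily reveal the extra point, and we show that the missing rates can erase this information.

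Our upper bound borrows the differential operators of Liu and Moitra [12]. Theorem 3 uses moment matching between mixtures of product distributions, a technique also used by Chen and Moitra [13].

**Main Contribution.** We construct an exact exchange of probability between clusters that leaves the law of the observed data unchanged. Repeating it makes a whole cluster nearly invisible and changes the role of a variable. This gives a lower bound exponential in $K$ on every nondegenerate interval of rates (Theorem 1). Under regularity conditions we prove upper bounds that match in the smallest observation rate, apart from the one case noted in the abstract (Theorem 2). The exponent still grows at least linearly in $K$ when all rates are within a factor $K^2$ of one another (Theorem 3).

**Paper Organization.** Section 2 defines the model. Section 3 presents the construction and a selector, and Section 4 states the theorems. Section 5 evaluates one bound numerically, and Section 6 discusses limitations. Assumptions and proofs are in the supplementary material.

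**Notation.** We write $[D]=\{1,\dots,D\}$, $e_d$ for a unit vector and $\mathbf 1_R$ for an indicator vector. The marginal of a law $G$ on $T\subseteq[D]$ is $G_T$. Total variation distance and chi-square divergence are $\mathrm{TV}$ and $\chi^2$.

## 2 Background

**Mixtures with Class- and Variable-Specific Rates.** For $\mathbf u\in[0,1]^D$, let $O\subseteq[D]$ contain each $d$ independently with probability $u_d$. Let $y\sim G$ be independent of $O$, and write $[G;\mathbf u]$ for the law of $(O,y_O)$. We observe $N$ independent rows from

$$P_\theta=\sum_k\pi_k\,[G_k;\mathbf q_k],\qquad G_k=\mathcal N(\mu_k,\Sigma_k). \tag{1}$$

The components $G_k$ are distinct. We call $q_{kd}=1-\rho_{kd}$ the *rates*.

**Variable Roles.** In the $\mathbb{SRUW}$ model, the relevant variables $\mathbb S$ follow a mixture. The redundant variables $\mathbb U$ follow a class-free Gaussian regression on $\mathbb R\subseteq\mathbb S$. The variables $\mathbb W$ are independent noise. The identifiability condition of [1, 3] makes $\mathbb S$ the smallest set given which the remaining variables are independent of the class.

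Put $\Psi_k=\Sigma_k^{-1}$. The conditional law of $y_{S^c}$ given $y_S$ in class $k$ determines, and is determined by, the rows $S^c$ of the matrix $(\Psi_k\mu_k\mid\Psi_k)$. Hence $\mathbb S$ consists of the $j$ for which row $j$ of this matrix depends on $k$. Equivalently,

$$j\notin\mathbb S\iff\text{there are }v,\beta\text{ with }\ \Sigma_kv=e_j\ \text{ and }\ v^\top\mu_k=\beta\ \text{ for all }k. \tag{2}$$

This defines $\mathbb S$ for every finite set of Gaussians. Our upper bounds cover all mixtures satisfying the regularity assumptions, and our lower bounds use only $\mathbb{SRUW}$ models.

## 3 Our Proposal: Hiding a Cluster in the Missing Entries

**Exchanging Mass between Twins.** Call $G$ and $G'$ *$E$-twins* if $G_T=G'_T$ whenever $E\not\subseteq T$. Gaussians that differ only in the mean of $y_d$ are $\{d\}$-twins. Gaussians that differ only in the covariance of $y_d$ and $y_{d'}$ are $\{d,d'\}$-twins, and therefore also $\{d\}$-twins.

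Suppose two $\{d\}$-twins have the same rates outside $d$. A row with $y_d$ missing can then be attributed to either class. Displaying only the rate of $d$, and writing $s=a/b$, we have

$$[G;a]+[G';b]=s\,[G;b]+(2-s)\,\Big[G';\tfrac b{2-s}\Big].$$

The weight of $G$ has shrunk by the factor $s$, and the observed law is unchanged. If $G$ has $K-1$ twins along different coordinates, a triangular arrangement of their rates permits one exchange with each. The remaining weight is $s^{K-1}$.

**A Moment Selector.** For $T\subseteq[D]$ and a multi-index $\alpha$ supported in $T$ with $|\alpha|\le4^K$, define

$$h_{T,\alpha}(\theta)=\mathbb E_\theta\big[\mathbf 1\{T\subseteq O\}\,y^\alpha\big].$$

Our upper bounds are attained by the following procedure, with a suitable constant $L$.

> **Algorithm 1.** Split the rows into batches of size $n$.
>
> **Stage A.** In each batch, compute the empirical moments $\hat h_{T,\alpha}$. Find a $\theta$ in the parameter class with $|\hat h_{T,\alpha}-h_{T,\alpha}(\theta)|\le L\sqrt{h_{T,0}(\theta)/n}$ for all $T,\alpha$. Record its relevant set, or its number of clusters. If no such $\theta$ exists, record an arbitrary answer.
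>
> **Stage B.** Return the most frequent answer.

## 4 Theoretical Properties

**Theorem 1 (Exponential lower bound).** *Let $K\ge3$, $D\ge K+1$, $0<a<b\le1$ and $\Delta>0$. There are $\mathbb{SRUW}$ models $\theta^+$ and $\theta^-$, with $K$ and $K-1$ clusters, such that:*

- *all components share one covariance matrix, with eigenvalues in $[1/3,3]$;*
- *within each model, the means are at Mahalanobis distance at least $\Delta$;*
- *all proportions are at least $1/(K+1)$, and all rates lie in $[a,b]$;*
- *one variable is relevant under $\theta^+$ and redundant under $\theta^-$.*

*Every estimator of $\mathbb S$ fails under one of the two models with probability at least*

$$\max\Big\{\frac12-\frac N{2K}\Big(\frac ab\Big)^{t},\ \ \frac14\exp\Big(-\frac{8N}{K}\,e^{2\Delta^2}\Big(\frac ab\Big)^{2t}\Big)\Big\},\qquad t=K-1. \tag{3}$$

*The same holds with $t=\lceil K/2\rceil$ for a pair of models that both have exactly $K$ clusters.*

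**Corollary 1 (Proportions are not identifiable).** *For such $K,D,a,b$, there are two $\mathbb{SRUW}$ models with the same $K$ components, rates in $[a,b]$ and the same observed law, in which one cluster has proportions $1/K$ and $(a/b)^{K-1}/K$ respectively.*

For the next theorem, consider the models with rates in $[q,1]$ that satisfy Assumptions 1–3 of Appendix A with constant $\gamma$. These assumptions bound the parameters, separate the components and give every relevant variable a margin. Let $N^*(q,\delta)$ be the least sample size at which some procedure errs with probability at most $\delta$ throughout the class.

**Theorem 2 (Minimax exponents).** *Let $K\ge5$ and $D\ge2K$. There is $\gamma_0(K)>0$ such that, for $0<\gamma\le\gamma_0$, $0<q\le1/2$ and $0<\delta\le1/8$,*

$$c\,q^{-r}\log(1/\delta)\le N^*(q,\delta)\le C\,q^{-r}\log(1/\delta).$$

*Here $c=c(K)>0$, $C=C(K,D,\gamma)$, and $r$ is given by the table.*

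| Target | Clusters | Common covariance | Unrestricted covariances |
|---|---|---|---|
| $\mathbb S$ | exactly $K$ | $2\lceil K/2\rceil$ | $2\lfloor(2K+4)/3\rfloor$ (†) |
| $\mathbb S$ | at most $K$ | $2K-2$ | $2K$ |
| number of clusters | at most $K$ | $2K-2$ | $4K-5$ |

*In case (†) with $K\equiv1\pmod3$, the lower bound is proved with $r-1$ in place of $r$.*

**Theorem 3 (Comparable rates).** *Let $K\ge3$, $D\ge K+1$, $0<q\le1/(2K^2)$ and $0<\delta\le1/8$. Take the components of the first pair in Theorem 1, with $\Delta=1$. There are proportions depending only on $K$, and rates in $[q,K^2q]$, for which recovering $\mathbb S$ with error at most $\delta$ under both models requires $N\ge c(K)\,q^{-\lfloor K/2\rfloor}\log(1/\delta)$.*

**Proof sketch.** For Theorem 1 and the lower bounds of Theorem 2, we shrink a cluster by repeated exchanges and then delete it.

For the upper bounds, we find a small set $T$ on which one model has a component marginal that the other lacks. That component is observed on $T$ with probability at least $\gamma q^{|T|}$. Detecting this mass among the other clusters takes $O(q^{-2|T|})$ rows. The odd exponent $4K-5$ needs a further argument that uses correlations in the mask.

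**Implications of the theorems.** Under (1), the components are identified from the complete rows, so both targets are identifiable. Theorem 1 shows that bounds on proportions, eigenvalues, separation and rates cannot give a sample size polynomial in $K$ and $D$. This applies to BIC, to the two-stage procedure and to any other method. It persists when $K$ is known, as in Theorem 2 of [1].

Corollary 1 shows that the identifiability claim of [1], read for the observed law with probabilities $\rho_{kd}$, needs a further condition for the proportions.

The variation of rates across variables causes the difficulty. In the first pair, the means are $\Delta e_1,\dots,\Delta e_{K-1}$, with or without a cluster of proportion $1/K$ at $0$. Suppose instead that the rates depended only on the class and were at least $a$. The statistic

$$\mathbf 1\{1\in O\}-\Delta^{-1}\sum_{d\in O\cap[K-1]}y_d$$

would have mean at least $a/K$ with that cluster and mean zero without it. Its second moment is at most $1+K/\Delta^2$. So $O(K^2(1+K/\Delta^2)/a^2)$ rows would distinguish the two mixtures.

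## 5 Numerical Illustration

We report no simulations, since (3) is explicit. Take $K=18$, the order selected in the case study of [1]. Let the missing probabilities lie between 5% and 50%, the range used in its simulations. Then $b/a=1.9$, and every procedure has worst-case error at least $1/4$ for all $N\le490{,}000$, whatever the separation. This concerns the model class and says nothing about that data set, which has very few missing entries.

## 6 Conclusion, Limitations and Perspectives

With class- and variable-specific rates, the worst-case cost of missingness is exponential in the number of clusters. For unrestricted covariances, selecting the variables has a strictly smaller exponent than counting the clusters.

Our hard models have components that coincide in many entries. Sparse means and sparse covariances produce such ties, but generic parameters do not. The lower bounds do not apply to the mechanism with one rate per class. The constant $C$ comes from compactness, and we make no claim that Algorithm 1 is computationally efficient.

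Three questions remain open: the gap of one in case (†), the exact exponent for comparable rates, and whether BIC attains the exponents of Theorem 2.

---

# Supplementary Materials

## A Regularity Assumptions

The models in Theorem 2 have at least two clusters and satisfy the following conditions. Norms are Euclidean or Frobenius.

**Assumption 1 (Compactness).** For all $k$, $\pi_k\ge\gamma$, $\|\mu_k\|\le1/\gamma$ and $\gamma I\preceq\Sigma_k\preceq\gamma^{-1}I$.

**Assumption 2 (Distinct components).** For $k\ne l$, $\|\mu_k-\mu_l\|+\|\Sigma_k-\Sigma_l\|\ge\gamma$.

**Assumption 3 (Margin).** For each $j\in\mathbb S$, there are two classes whose $j$th rows of $(\Psi_k\mu_k\mid\Psi_k)$ are at distance at least $\gamma$.

## B Proof of Main Results

We use the two-point bound [14, Theorem 2.2 and Lemma 2.7]. Any test between $P$ and $P'$ from $N$ independent observations errs under one of them with probability at least

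$$\max\Big\{\tfrac12\big(1-N\,\mathrm{TV}(P,P')\big),\ \tfrac14e^{-N\chi^2(P\|P')}\Big\}. \tag{4}$$

In particular, error at most $\delta\le1/8$ requires $N\ge\log(1/\delta)/(3\chi^2)$.

### B.1 Hiding a Cluster

Fix $0<a<b\le1$ and $s=a/b$.

**Lemma 1 (Exchange).** *Let $G,G'$ be $E$-twins with $|E|\in\{1,2\}$. Let $0<w\le1$ and $w'=1+w-ws^{|E|}$. Fix common rates outside $E$, and display only the rates on $E$. There are $\mathbf u,\mathbf u'\in[a,b]^E$ with*

$$w[G;a]+[G';\mathbf u]=ws^{|E|}[G;b]+w'[G';\mathbf u'].$$

*Both $\prod_{d\in E}(b/u_d)$ and $\prod_{d\in E}(b/u'_d)$ are at most $2s^{1-|E|}$.*

*Proof.* It suffices that both sides give the same mass to $\{J\subseteq O\}$ for each $J\subseteq E$, and that for $J=E$ this holds separately for $G$ and $G'$. Indeed, inclusion–exclusion then matches the mass of every pattern on $E$, and the twins have the same observed law on incomplete patterns. The case $J=\emptyset$ is the definition of $w'$. For $J=E$, both $G$ terms have mass $wa^{|E|}$.

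If $|E|=1$, take $u=b$ and $u'=b/w'$. Both $G'$ terms have mass $b$ for $J=E$, and $1\le w'\le2-s\le1/s$.

If $|E|=2$, put $\kappa=1+ws(1-s)$ and take

$$\mathbf u=(b,\ a\kappa),\qquad\mathbf u'=(b\kappa/w',\ a).$$

Both $G'$ terms have mass $ab\kappa$ for $J=E$. The two singletons require $ws+1=ws^2+\kappa$ and $w+\kappa=ws+w'$, which hold. The bounds on the rates follow from

$$1\le\kappa\le2-s\le1/s,\qquad\kappa\le w'\le2,\qquad\kappa-sw'=(1-s)(1-ws^2)\ge0.\qquad∎$$

A *chain* for $G$ consists of disjoint blocks $E_1,\dots,E_m$, each of size one or two, and an $E_k$-twin $G_k$ of $G$ for each $k$. Put

$$\ell=\sum_k|E_k|,\qquad\Lambda=2s^{1-|E_m|}\int\frac{dG}{dG_m}\,dG.$$

**Lemma 2 (Chain).** *Fix a chain, $0<w\le1$, and common rates in $[a,b]$ outside the blocks. Let $Q=[G;b]$. There are measures $\mathcal F=\sum_k[G_k;\mathbf u_k]$ and $\mathcal F'=\sum_kw'_k[G_k;\mathbf u'_k]$, with $w'_k\ge1$ and rates in $[a,b]$, such that*

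$$w[G;a]+\mathcal F=ws^\ell Q+\mathcal F',\qquad\int\frac{dQ}{d\mathcal F}\,dQ\le\Lambda,\qquad\int\frac{dQ}{d\mathcal F'}\,dQ\le\Lambda. \tag{5}$$

*Proof.* In both measures, give $G_k$ rate $b$ on earlier blocks and rate $a$ on later blocks. Apply Lemma 1 successively for $k=1,\dots,m$, and let it choose the rates of $G_k$ on $E_k$. Before step $k$, the component $G$ has weight at most one and the same rates as $G_k$ outside $E_k$. So each step is valid, and the identity follows.

The rates of $G_m$ agree with those of $Q$ outside $E_m$, and are at most $b$ on $E_m$. The likelihood ratio of the two masks is therefore at most $2s^{1-|E_m|}$. Marginalization cannot increase $\int(dG/dG_m)\,dG$. Keeping only the $G_m$ term of $\mathcal F$ or $\mathcal F'$ gives the inequalities. ∎

**Proposition 1.** *In each case below, there are models $\theta^\pm$ with the stated components, rates in $[a,b]$ and proportions at least $1/(K+1)$ that satisfy the stated bounds. Here $\chi^2=\chi^2(P_{\theta^+}\|P_{\theta^-})$.*

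*(a) Let $G$ have a chain with $K-1$ members. The components of $\theta^-$ are these members, and $\theta^+$ also has $G$. Then*

$$\mathrm{TV}\le s^\ell/K,\qquad\chi^2\le2\Lambda s^{2\ell}/K.$$

*(b) Let $G^+,G^-$ be $E_0$-twins, each with a chain, where $E_0$ and all blocks are disjoint. The $K$ components of $\theta^\pm$ are $G^\pm$, the members of both chains, and possibly one further shared Gaussian. With $t_\pm=|E_0|+\ell_\pm$,*

$$\mathrm{TV}\le\max_\pm s^{t_\pm}/K,\qquad\chi^2\le2(\Lambda_+s^{2t_+}+\Lambda_-s^{2t_-})/K.$$

*Proof.* We build unnormalized mixtures $M^\pm$ with

$$M^+-M^-=\epsilon_+Q_+-\epsilon_-Q_-. \tag{6}$$

In (a), use Lemma 2 with $w=1$ and rate $b$ outside the blocks. Take $M^+=[G;a]+\mathcal F$ and $M^-=\mathcal F'$. Then $Q_+=Q$, $\epsilon_+=s^\ell$ and $\epsilon_-=0$.

In (b), let $\mathbf a$ have rate $a$ on $E_0$ and all blocks, and rate $b$ elsewhere. Let $\mathbf a'$ be the same vector with rate $b$ on $E_0$. The difference $[G^+;\mathbf a]-[G^-;\mathbf a]$ is supported on $\{E_0\subseteq O\}$. It therefore equals $w([G^+;\mathbf a']-[G^-;\mathbf a'])$ with $w=s^{|E_0|}$. Apply Lemma 2 to each $w[G^\pm;\mathbf a']$, and set

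$$M^+=[G^+;\mathbf a]+\mathcal F_++\mathcal F'_-,\qquad M^-=[G^-;\mathbf a]+\mathcal F'_++\mathcal F_-.$$

If there is a further Gaussian, add it to both with weight one and rate $b$. Then (6) holds with $\epsilon_\pm=s^{t_\pm}$.

In both cases all weights are at least one. The total masses satisfy $Z_+\ge K$ and $Z_\pm\le K+1$. Put $P_{\theta^\pm}=M^\pm/Z_\pm$.

By (6), $M^+\wedge M^-$ has mass at least $Z_+-\epsilon_+=Z_--\epsilon_-$. Dividing by $\max Z_\pm$ gives $\mathrm{TV}\le\max\epsilon_\pm/K$. Next,

$$\chi^2=\frac{Z_-^2}{Z_+^2}\,\mathrm{Var}_{\theta^-}\Big(\frac{dM^+}{dM^-}\Big)\le\frac{Z_-}{Z_+^2}\int\Big(\frac{dM^+}{dM^-}-1\Big)^2dM^-\le\frac2K\sum_\pm\epsilon_\pm^2\int\frac{dQ_\pm}{dM^-}\,dQ_\pm.$$

The inequalities in (5) finish the proof. ∎

### B.2 Proof of Theorem 1 and Corollary 1

For a nonempty set $R$ and $j\notin R$, put

$$v=e_j-|R|^{-1/2}\mathbf 1_R,\qquad\Sigma^{-1}=I-e_je_j^\top+vv^\top. \tag{7}$$

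The eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$, and $\Sigma v=e_j$. The coordinates other than $j$ have identity covariance.

All means below have $j$th entry zero, so $\Sigma^{-1}\mu=\mu+(v^\top\mu)v$. Mahalanobis distances between means are therefore at least the Euclidean ones. By (2), $j$ is relevant exactly when $\mathbf 1_R^\top\mu$ varies across components. When it does not vary, $\mathbb S$ is the set of coordinates in which the means vary, and $y_j$ is a class-free regression on $y_R$.

If two means differ by $\Delta e_d$ with $d\ne j$, then $\int(dG/dG')\,dG=\exp(\Delta^2e_d^\top\Sigma^{-1}e_d)\le e^{2\Delta^2}$. All chains in this subsection thus have $\Lambda\le2e^{2\Delta^2}$.

**Pair A.** Let $m=K-1$, $R=[m]$ and $j=K$. Let $G$ have mean $0$, and let $G_k$ have mean $\Delta e_k$, with $E_k=\{k\}$. Apply Proposition 1(a), with $\ell=K-1$. The relevant set is $[K-1]$ without $G$ and $[K]$ with it.

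**Pair B.** Let $m=\lceil K/2\rceil-1$, $i=2m+1$, $j=2m+2$ and $R=[m]\cup\{i\}$. For $k\in[m]$, use the following means and blocks.

| Component | $G^+$ | $G^-$ | $G^+_k$ | $G^-_k$ |
|---|---|---|---|---|
| Mean | $-\Delta e_i$ | $0$ | $\Delta(e_k-e_i)$ | $\Delta e_{m+k}$ |
| Block | $E_0=\{i\}$ | $E_0=\{i\}$ | $\{k\}$ | $\{m+k\}$ |

If $K$ is even, add a shared component with mean $2\Delta e_{m+1}$. Apply Proposition 1(b), with $t_\pm=\lceil K/2\rceil$. Only $G^+$ has $\mathbf 1_R^\top\mu\ne0$. The relevant set is $[2m+1]$ under $\theta^-$ and $[2m+2]$ under $\theta^+$.

In both pairs, the unused coordinates are independent standard normal noise. Proposition 1 and (4) give (3). Corollary 1 is the identity (5) for Pair A, with $w=1$, divided by $K$. ∎

### B.3 Proof of Theorem 2: Lower Bounds

Take $a=q$, $b=3/4$ and $\Delta=1$. By (4), it suffices to find pairs with different targets and $\chi^2\le C(K)q^r$. Pairs A and B settle the common-covariance column.

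For the other column, all means are zero. Put $H_{dd'}=e_de_{d'}^\top+e_{d'}e_d^\top$ and $\tau=1/30$. Given $m\ge2$, let $i=m+1$ and use (7) with $R=[m]$ and $j=m+2$. Define

$$\Sigma_0=\Sigma+\tau m^{-1/2}H_{ij},\qquad\Sigma_k=\Sigma_0+\tau H_{ik}\quad(k\in[m]).$$

Since $H_{ij}v=e_i$ and $H_{ik}v=-m^{-1/2}e_i$, we have $\Sigma_kv=e_j$ for $k\ge1$ and $\Sigma_0v\ne e_j$. In class $k\ge1$, the first $m+1$ coordinates have covariance $I+\tau H_{ik}$. Thus $\Sigma_1,\dots,\Sigma_m$ make these coordinates relevant and leave $j$ redundant. Adding $\Sigma_0$ makes $j$ relevant. Below we name centered Gaussians by their covariances.

**Pair C ($\mathbb S$, at most $K$ clusters).** Let $m=K-1$, $G=\Sigma_0$ and $G_k=\Sigma_k$. Take $E_1=\{1,i\}$ and $E_k=\{k\}$ for $k\ge2$. Then $\ell=K$ and the last block is a singleton. Proposition 1(a) gives exponent $2K$.

**Pair D ($\mathbb S$, exactly $K$ clusters).** Let $n_+=\lfloor2(K-1)/3\rfloor$, $n_-=K-1-n_+$ and $m=n_++1$. Take $G^+=\Sigma_0$, $G^-=\Sigma_m$ and $E_0=\{m,i\}$.

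The chain of $G^+$ is $\Sigma_1,\dots,\Sigma_{n_+}$, with blocks $\{k\}$. The chain of $G^-$ consists of the matrices $\Sigma_m+\tau H_{dd'}$ for $n_-$ disjoint blocks $\{d,d'\}$ of unused coordinates. This needs $n_++3+2n_-\le2K$ coordinates. Only $G^+$ has a covariance that fails to map $v$ to $e_j$, so the relevant sets differ.

Proposition 1(b) gives exponent $\min(2n_++4,\,4n_-+3)$, and $r=2n_++4$. The integer $2n_--n_+$ is nonnegative and vanishes exactly when $K\equiv1\pmod3$. The exponent is $r-1$ in that case and $r$ otherwise.

**Pair E (number of clusters).** Let $G=I$ and $G_k=I+\tau H_{2k-1,2k}$, with $E_k=\{2k-1,2k\}$ for $k\in[K-1]$. Proposition 1(a) gives exponent $2\ell-1=4K-5$.

In each pair, every covariance is within $3\tau$ in operator norm of one matrix whose eigenvalues are at least $1/3$. So $2\Sigma'-\Sigma''\succ0$ for any two of them, which makes the integrals in $\Lambda$ finite. The components do not depend on $q$, and they depend on $D$ only through added noise coordinates. Assumptions 1–3 therefore hold with some $\gamma_0(K)>0$. ∎

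### B.4 How Many Coordinates Distinguish Two Sets of Components

For distinct finite sets of vectors $A,B$, let $\sigma(A,B)$ be the least number of entries on which their projections differ as sets. It is zero if one set is empty.

**Lemma 3.** *Let $A\ne B$ and $|A|,|B|\le n$.*

*(a) $\sigma\le\min(|A|,|B|)$.*

*(b) If neither set contains the other, then $\sigma\le1+\lfloor n/2\rfloor$.*

*(c) $\sigma\le\max(2,n-1)$.*

*(d) If $|A|=|B|=n\ge5$, then $\sigma\le\lceil n/2\rceil$.*

*Proof.* (a) Say $|A|\ge|B|$, and take $g\in A\setminus B$. For each member of $B$, choose an entry in which it differs from $g$.

(b) Take $g\in A\setminus B$, $g'\in B\setminus A$ and an entry in which they differ. *Slice* both sets according to the value of that entry. The two slices at the value of $g$ differ, and so do the two at the value of $g'$. If two corresponding slices $A',B'$ differ, then $\sigma(A,B)\le1+\sigma(A',B')$. One of our four slices has at most $\lfloor n/2\rfloor$ elements, so (a) applies.

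(c) Use (a) for nested sets and (b) otherwise.

(d) For odd $n$ this is (b). Let $n=2h$ with $h\ge3$. If one of the four slices has fewer than $h$ elements, then $\sigma\le h$. Otherwise all four have exactly $h$ elements. Applying (b) to a differing pair gives $\sigma\le2+\lfloor h/2\rfloor\le h$. ∎

For sets of Gaussians $\mathcal A\ne\mathcal B$, let $\omega$ be the least $|T|$ for which $\{G_T:G\in\mathcal A\}\ne\{G_T:G\in\mathcal B\}$. View a Gaussian as the vector of entries of $(\mu,\Sigma)$. Each entry involves at most two coordinates.

**Lemma 4.** *Let $K\ge5$, $\mathcal A\ne\mathcal B$ and $1\le|\mathcal A|,|\mathcal B|\le K$.*

*(i) If each set has a common covariance, then $\omega\le K-1$. If also $|\mathcal A|=|\mathcal B|=K$, then $\omega\le\lceil K/2\rceil$.*

*(ii) If the relevant sets differ, then $\omega\le K$. If also $|\mathcal A|=|\mathcal B|=K$, then $\omega\le\lfloor(2K+4)/3\rfloor$.*

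*(iii) If neither set contains the other, then $\omega\le2K-3$.*

*Proof.* (i) If the two covariances differ, then $\omega\le2$. Otherwise apply Lemma 3(c) and (d) to the means.

(iii) Lemma 3(b) gives $\omega\le2+2\lfloor K/2\rfloor\le2K-3$.

(ii) Say $j$ is relevant for $\mathcal A$ but not for $\mathcal B$. Take $v,\beta$ from (2) for $\mathcal B$. Some $G\in\mathcal A$ violates one of the scalar equations in (2). That equation involves only the mean, or only one row of the covariance. Let $\phi$ map a Gaussian to this vector. Then $\phi(G)\notin\phi(\mathcal B)$, and any $n$ entries of $\phi$ involve at most $n+1$ coordinates. Lemma 3(c) for $\phi(\mathcal A),\phi(\mathcal B)$ gives $\omega\le K$.

Now let $|\mathcal A|=|\mathcal B|=K$ and take $G'\in\mathcal B\setminus\mathcal A$. Slice along an entry of $\phi$ in which $G$ and $G'$ differ. Let $\mathcal A^1,\mathcal B^1$ be the slices at the value of $G$, and put $x=|\mathcal B^1|$. Their images under $\phi$ differ.

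*Case $|\mathcal A^1|>x$.* Lemma 3(a) for these images gives $\omega\le x+2$. Some other pair of slices has $|\mathcal A'|<|\mathcal B'|\le K-x$, which gives $\omega\le2(K-x)$. Hence $3\omega\le2(x+2)+2(K-x)=2K+4$.

*Case $|\mathcal A^1|\le x$.* Lemma 3(c) for the images gives $\omega\le\max(4,x+1)$. The slices at the value of $G'$ give $\omega\le2(K-x+1)$. Either $\omega\le4$, or $3\omega\le2(x+1)+2(K-x+1)=2K+4$. Both suffice. ∎

### B.5 Proof of Theorem 2: Upper Bounds

Distinct components can have arbitrarily close marginals. The next lemma controls their combined weight, using the operators of [12].

**Lemma 5.** *For $i\le J\le2K$, let $G_{i,n}$ be Gaussians whose parameters converge to those of $G_i$. Let $c_{i,n}$ be arbitrary real numbers. There is $C$ such that, for all large $n$ and every $g$,*

$$\Big|\sum_{i:\,G_i=g}c_{i,n}\Big|\le C\max_{|\alpha|\le4^K}\Big|\sum_ic_{i,n}\int y^\alpha\,dG_{i,n}\Big|.$$

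*Proof.* Project on a direction along which distinct limits remain distinct. Such a direction exists because only finitely many proper algebraic sets are excluded. Let $\varphi_{i,n}(x)=\exp(\xi_{i,n}x+v_{i,n}x^2/2)$ be the projected moment generating functions. Put $f_{I,n}=\sum_{i\in I}c_{i,n}\varphi_{i,n}$ and $f_n=f_{[J],n}$.

Consider $\partial_i=\frac d{dx}-\xi_{i,n}-v_{i,n}x$. For a polynomial $p$, it maps $p\varphi_{i,n}$ to $p'\varphi_{i,n}$. On any other $p\varphi_{l,n}$, it raises the degree of the polynomial by at most one. For $I=\{i_1,\dots,i_k\}$, the operator

$$\partial_{i_k}^{2^{k-1}}\cdots\partial_{i_2}^2\,\partial_{i_1}$$

therefore annihilates $f_{I,n}$. It is monic of order $2^{|I|}-1$, and its polynomial coefficients converge as $n\to\infty$.

From now on, let $I$ range over the groups of indices with equal limits. Let $\eta_n$ be the largest $|f_{I,n}^{(l)}(0)|$ over all groups and all $0\le l<2^{|I|}-1$. The left side of the lemma is at most $\eta_n$. So it suffices to show that $\eta_n\le C\max_{l\le4^K}|f_n^{(l)}(0)|$ for large $n$.

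Suppose this fails. Along a subsequence, $\eta_n>0$ and the initial data of $f_n/\eta_n$ tend to zero. We may also assume that the initial data of each $f_{I,n}/\eta_n$ converge, with a nonzero limit for at least one group.

Solutions of linear differential equations depend continuously on coefficients and initial data. Hence $f_n/\eta_n\to0$ pointwise. Each $f_{I,n}/\eta_n$ converges to a solution of $(\frac d{dx}-\xi_I-v_Ix)^{2^{|I|}-1}f=0$, which has the form $p_I\varphi_I$ with $p_I$ a polynomial.

Thus $\sum_Ip_I\varphi_I=0$ with some $p_I\ne0$. This is impossible, because the nonzero term with lexicographically largest $(v_I,\xi_I)$ dominates as $x\to+\infty$. ∎

Define

$$\mathfrak d(\theta,\theta')=\max_{T,\alpha}\frac{|h_{T,\alpha}(\theta)-h_{T,\alpha}(\theta')|}{\sqrt{h_{T,0}(\theta)}+\sqrt{h_{T,0}(\theta')}}.$$

**Proposition 2.** *In each case of Theorem 2 there is $c_1=c_1(K,D,\gamma)>0$ such that $\mathfrak d(\theta,\theta')\ge c_1q^{r/2}$ for all models in the class with different targets.*

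*Proof.* Otherwise there is a sequence of triples $(q,\theta,\theta')$ with different targets and $\mathfrak d=o(q^{r/2})$. We suppress its index. Pass to a subsequence on which the numbers of components and the relevant sets are constant, and the components converge.

Let $\mathcal A,\mathcal B$ be the sets of limits. By Assumptions 2 and 3, they have the same cardinalities and relevant sets as $\theta,\theta'$. A common covariance is also preserved in the limit.

Write $w_k(T)=\pi_k\prod_{d\in T}q_{kd}\ge\gamma q^{|T|}$, and define $w'_k(T)$ likewise for $\theta'$. Let $\nu(T,g)$ be the sum of $w_k(T)$ over the components of $\theta$ whose limit has marginal $g$ on $T$, minus the corresponding sum for $\theta'$. Lemma 5 gives

$$|\nu(T,g)|\le C\mathfrak d\,\Big(\sqrt{h_{T,0}(\theta)}+\sqrt{h_{T,0}(\theta')}\Big)\le2C\mathfrak d. \tag{8}$$

**Step 1: five of the six cases.** Suppose $\omega\le r/2$. Choose $T$ of size $\omega$ and a marginal $g$ that occurs in only one set. Then $|\nu(T,g)|\ge\gamma q^{r/2}$, contradicting (8). By Lemma 4, this settles every case except $r=4K-5$.

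**Step 2: structure of the remaining case.** Put $m=K-1$. Now $\mathfrak d=o(q^{2m-1/2})$, and Step 1 forces $\omega\ge2m$. By Lemma 4(iii) we may assume $\mathcal B\subsetneq\mathcal A$.

Take $G_0\in\mathcal A\setminus\mathcal B$. For each $G_k\in\mathcal B$, choose a set $E_k$ of at most two coordinates on which $G_k$ differs from $G_0$. The union $T$ distinguishes the two sets, so $|T|\ge2m$. Hence $|\mathcal B|=m$, $\mathcal A=\mathcal B\cup\{G_0\}$, and the $E_k$ are disjoint pairs.

Let $d\in E_k$. Since $\omega\ge2m$, some member of $\mathcal B$ agrees with $G_0$ on $T\setminus\{d\}$, and it can only be $G_k$. Two facts follow:

- The marginals of $G_0,\dots,G_m$ on $T$ are distinct.
- For $\emptyset\ne J\subseteq E_k$, the only member of $\mathcal B$ that agrees with $G_0$ on $T\setminus J$ is $G_k$.

Abbreviate $w_k=w_k(T)$ and $w'_k=w'_k(T)$. Let $p$ be the largest of these $2m+1$ numbers. By (8),

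$$\gamma q^{2m}\le w_0=O(\mathfrak d\sqrt p),\qquad|w_k-w'_k|=O(\mathfrak d\sqrt p)\quad(k\ge1).$$

The first relation gives $q=o(p)$. Hence $\mathfrak d\sqrt p=o(q^{2m-1}p)$, and so $w_0=o(q^{2m-1}p)$. Along a subsequence, some fixed $k\ge1$ therefore has $w_k,w'_k\ge p/2$.

**Step 3: correlations in the mask.** Name the two coordinates of $E_k$ as $1$ and $2$. For $d=1,2$, let $z_d$, $x_d$ and $x'_d$ be the reciprocals of the rates of class $0$ in $\theta$, class $k$ in $\theta$ and class $k$ in $\theta'$. All are at least one.

Since $w_kx_1x_2\le1$ and $w'_kx'_1x'_2\le1$, we have $(x_1x'_2)(x'_1x_2)\le4/p^2$. Exchanging the names of the coordinates if necessary, we may assume $x_1x'_2\le2/p$. On the other hand, $w_0z_d\ge\gamma q^{2m-1}$, so $pz_d\to\infty$. Therefore $x_1=o(z_1)$ and $x'_2=o(z_2)$.

For $J\subseteq\{1,2\}$, put

$$\nu_J=w_0\prod_{d\in J}z_d+w_k\prod_{d\in J}x_d-w'_k\prod_{d\in J}x'_d.$$

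For $J\ne\emptyset$, Step 2 shows that this is $\nu(T\setminus J,(G_0)_{T\setminus J})$. For $J=\emptyset$, it is a sum of two values of $\nu(T,\cdot)$. So each $\nu_J$ is $O(\mathfrak d)$.

Both contributions of class $k$ cancel in the identity

$$\nu_{\{1,2\}}-x'_2\nu_{\{1\}}-x_1\nu_{\{2\}}+x_1x'_2\nu_\emptyset=w_0(z_1-x_1)(z_2-x'_2).$$

The left side is $O(\mathfrak d/p)=o(q^{2m-3/2})$. The right side is $(1+o(1))\,w_0z_1z_2$, and $w_0z_1z_2\ge\gamma q^{2m-2}$. This is a contradiction. ∎

*Completion of the proof of Theorem 2.* The mask is independent of $y$ given the class. Assumption 1 therefore gives $\mathrm{Var}(\hat h_{T,\alpha})\le C_0h_{T,0}(\theta)/n$, with $C_0=C_0(K,D,\gamma)$. By Chebyshev's inequality and a union bound, there is $L=L(K,D,\gamma)$ for which the true $\theta$ passes Stage A with probability at least $3/4$.

On that event, any $\theta'$ that passes has $\mathfrak d(\theta,\theta')\le L/\sqrt n$. If $n>(L/c_1)^2q^{-r}$, Proposition 2 shows that $\theta'$ has the correct target. By Hoeffding's inequality, $\lceil8\log(1/\delta)\rceil$ batches make Stage B correct with probability at least $1-\delta$. ∎

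### B.6 Proof of Theorem 3

Use the components $G_0=G,G_1,\dots,G_m$ of Pair A, where $m=K-1$. For $0\le k\le m$, put $u_{kd}=q(k-d)^2$ if $d\le m$, and $u_{kd}=q$ otherwise. Set

$$\pi_0=\frac{2^{-m}}{4K},\qquad\pi_k=\frac{1-\pi_0}m,\qquad\pi'_k=\pi_k-(-1)^k\binom mk\pi_0\quad(k\in[m]).$$

The $\pi'_k$ sum to one, and $\pi'_k/\pi_k\in[3/4,5/4]$.

Let $\theta^+$ have proportions $\pi_0,\dots,\pi_m$, and let $\theta^-$ have proportions $\pi'_1,\dots,\pi'_m$. Class $k$ has rates $\mathbf u_k$, except on coordinate $k$ when $k\ge1$. There its rate is $2q$ in $\theta^+$ and $2q\pi_k/\pi'_k$ in $\theta^-$. All rates lie in $[q,K^2q]$.

The two versions of class $k$ cancel on rows where $y_k$ is observed. On the other rows, $G_k$ and $G_0$ agree. Since $u_{kk}=0$,

$$P_{\theta^+}-P_{\theta^-}=\pi_0\sum_{k=0}^m(-1)^k\binom mk[G_0;\mathbf u_k].$$

For $J\subseteq[m]$, the signed sum gives the event $\{O\cap[m]=J\}$ the mass

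$$\beta_J=\sum_{k=0}^m(-1)^k\binom mk\prod_{d\in J}q(k-d)^2\prod_{d\in[m]\setminus J}\big(1-q(k-d)^2\big).$$

The coefficient of $q^l$ in the product is a polynomial in $k$ of degree at most $2l$. The alternating sum annihilates it when $2l<m$. With $t=\lceil m/2\rceil=\lfloor K/2\rfloor$, we get $|\beta_J|\le C(K)\,q^{\max(t,|J|)}$.

Finally, $P_{\theta^+}\ge\pi_0[G_0;\mathbf u_0]$. Under $\mathbf u_0$, the pattern $J$ has probability at least $2^{-m}q^{|J|}$. Hence

$$\chi^2(P_{\theta^-}\|P_{\theta^+})\le\pi_0\sum_{J\subseteq[m]}2^mq^{-|J|}\beta_J^2\le C'(K)\,q^t,$$

and (4) completes the proof. ∎
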